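# A Universality Theorem for Power in Weighted Voting Games and the Exact Complexity of False-Name Manipulation and of Control by Deleting Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control by adding players to a weighted voting game is known to be $\mathrm{NP}^{\mathrm{PP}}$-complete, whereas the complexity of false-name manipulation and of most variants of control by deleting players has remained open. We prove a universality theorem for these games. Take any coalitional game whose characteristic function is a difference of two counting functions given by circuits. Its players can be placed, in polynomial time, into a weighted voting game in which their Shapley–Shubik power is exactly a multiple of their weight plus a positive multiple of their Shapley value in the given game. This holds for all subgames at once, and there are analogues for both Penrose–Banzhaf indices.

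For integer weights in binary, we show that beneficial splitting is $\mathrm{NP}^{\mathrm{PP}}$-complete, which proves a conjecture of Rey and Rothe. Two identities suffice for the Shapley–Shubik and the normalized Penrose–Banzhaf index, and three for the probabilistic Penrose–Banzhaf index. We also classify all ten problems of control by deleting players, with a fixed quota, for the Shapley–Shubik and the probabilistic Penrose–Banzhaf index. Eight are $\mathrm{NP}^{\mathrm{PP}}$-complete (three of these were known), but increasing the Shapley–Shubik index is only NP-complete and nondecreasing it is coNP-complete. Finally, control by adding players is NP-complete for unary weights.

## 1 Introduction

Councils, parliaments, and shareholder meetings often pass a motion when the total weight of its supporters reaches a quota. Weighted voting games (WVGs) are the standard model of such bodies; see Chalkiadakis *et al.* [4]. Since weight can be a poor guide to influence, a player's power is measured by an index. We consider the *Shapley–Shubik index* $\varphi$ [23], the *probabilistic Penrose–Banzhaf index* $\beta$ [6], and the *normalized Penrose–Banzhaf index* $\bar\beta$ [19, 3].

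A long line of work asks whether computational hardness protects these indices against tampering. Bachrach and Elkind [2] and Aziz *et al.* [1] studied *false-name manipulation*, in which a player splits its weight among several identities, and proved NP-hardness for $\varphi$ and $\bar\beta$. Rey and Rothe [21] showed that for $\varphi$ and $\beta$ the problem is PP-hard and lies in $\mathrm{NP}^{\mathrm{PP}}$. They conjectured $\mathrm{NP}^{\mathrm{PP}}$-completeness for $\beta$, left the same question open for $\varphi$, and asked whether their results on splitting and merging carry over to $\bar\beta$.

Rey and Rothe [22] also introduced control by adding and by deleting players; see [10] for further results. Kaczmarek and Rothe [11] proved that control by adding players is $\mathrm{NP}^{\mathrm{PP}}$-complete for $\beta$ and $\varphi$ and five goals, and they named deletion and false-name manipulation as the next targets. They later settled three of the ten deletion problems, all for $\beta$ [12]. To our knowledge, the other seven have remained open.

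The reductions in [11, 12] are tailored to an index and a goal. Each of them must compensate for the fact that a change of the player set reweights all coalitions. We remove this difficulty with one theorem (Theorem 4). For any succinctly described integer function $u$, we construct a fixed set of players and a quota with the following property. Whichever set $A$ of further players joins, within prescribed bounds on its size and total weight, each $i\in A$ has power exactly
$$c\cdot w_i+\varepsilon\cdot\big(\text{the value of } i \text{ in the game } S\mapsto u(w_S) \text{ on } A\big),$$
where $c,\varepsilon>0$ do not depend on $A$. This can be done for $\beta$ and for $\varphi$, and there is a related formula for $\bar\beta$. For $\varphi$, we can also make each player's power equal to $c\,w_i+\varepsilon\,u(w_i)$, whoever else is in $A$. The term $c\,w_i$ cancels in the comparisons we study, so these comparisons are as hard in WVGs as in the simulated games.

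Table 1 lists our complexity results. Two deletion problems turn out to be much easier than the others: they are not $\mathrm{NP}^{\mathrm{PP}}$-hard unless the polynomial hierarchy collapses.

**Table 1.** Each problem is complete for the class shown. Weights are integers, in binary except in the last row, and the quota stays fixed. Entries without a citation are proved here.

| Problem | $\varphi$ | $\beta$ | $\bar\beta$ |
|---|---|---|---|
| Splitting into 2 identities | $\mathrm{NP}^{\mathrm{PP}}$ | never beneficial [21] | $\mathrm{NP}^{\mathrm{PP}}$ |
| Splitting into $m\ge3$ identities ($m$ fixed or unary) | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| Merging | PP [21] | PP [21] | PP |
| Deleting to increase | NP | $\mathrm{NP}^{\mathrm{PP}}$ | not treated |
| Deleting to nondecrease | coNP | $\mathrm{NP}^{\mathrm{PP}}$ | not treated |
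| Deleting to decrease, nonincrease, or maintain | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ [12] | not treated |
| Adding, all five goals | $\mathrm{NP}^{\mathrm{PP}}$ [11] | $\mathrm{NP}^{\mathrm{PP}}$ [11] | $\mathrm{NP}^{\mathrm{PP}}$ |
| Adding, all five goals, unary weights | NP | NP | NP |

Several ingredients come from earlier work. Encoding constraints in the digits of weights goes back to Karp [13]. Controlling the sizes of pivotal coalitions is an idea of Faliszewski and Hemaspaandra [7] that is central to [11]. Our construction with small weights adapts the coalition-defining players and the binomial counters of [11]. We add two ideas. A uniform background of coalitions contributes only the term $c\,w_i$, and so lets us encode functions of either sign. And a combination of several coalition sizes, found by solving a linear system, lets us prescribe the coefficients in the Shapley–Shubik formula.

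Section 2 gives the definitions, and Section 3 proves the universality theorem. Sections 4, 5, and 6 deal with splitting, deleting, and adding players.

## 2 Preliminaries

A *coalitional game* $(N,v)$ consists of a finite set $N$ of players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$.

**Definition 1.** A *weighted voting game* is given by nonnegative integer weights $w_i$, $i\in N$, and a positive integer quota $q$. Write $w_S=\sum_{i\in S}w_i$. A coalition $S$ *wins*, $v(S)=1$, if $w_S\ge q$, and otherwise it *loses*, $v(S)=0$. Player $i\notin S$ is *pivotal* for $S$ if $S$ loses and $S\cup\{i\}$ wins. A player who is never pivotal is *null*.

Numbers are in binary unless stated otherwise. As in [11, 12], we do not require that $N$ wins.

**Definition 2.** For a polynomial $g(t)$, let $\langle g\rangle_\beta=g(1/2)$ and $\langle g\rangle_\varphi=\int_0^1g(t)\,dt$. For $\gamma\in\{\beta,\varphi\}$, put $\pi_\gamma(a,b)=\langle t^a(1-t)^b\rangle_\gamma$, so that
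$$\pi_\beta(a,b)=2^{-a-b},\qquad \pi_\varphi(a,b)=\frac{a!\,b!}{(a+b+1)!}.$$
The *index* (or *value*) of player $i$ in $\mathcal G=(N,v)$ is
$$\gamma(\mathcal G,i)=\sum_{S\subseteq N\setminus\{i\}}\pi_\gamma(|S|,|N|-1-|S|)\,\big(v(S\cup\{i\})-v(S)\big).$$
For a WVG, let $\bar\beta(\mathcal G,i)=\beta(\mathcal G,i)/\sum_{j\in N}\beta(\mathcal G,j)$ if $N$ wins, and $\bar\beta(\mathcal G,i)=0$ otherwise.

A *$t$-random* coalition contains each available player independently with probability $t$. Following Owen [18], $\gamma(\mathcal G,i)$ is obtained by applying $\langle\cdot\rangle_\gamma$ to the expected marginal contribution of $i$ to a $t$-random coalition. In particular, null players do not affect the indices of the others. If $\Omega(t)$ is the probability that a $t$-random coalition wins, the chain rule gives
$$\sum_{j\in N}\beta(\mathcal G,j)=\Omega'(1/2).\tag{1}$$
Also, $\varphi(\mathcal G,i)$ is the probability that $i$ is pivotal for its predecessors in a uniformly random order.

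We study the following problems [1, 21, 22].

> **$\gamma$-$m$-Beneficial-Split**
>
> **Given:** A WVG $\mathcal G$ and a player $p$.
>
> **Question:** Can $p$ be replaced by $m$ players with nonnegative integer weights summing to $w_p$, so that their indices in the new game sum to more than $\gamma(\mathcal G,p)$?

In $\gamma$-Beneficial-Split, $m$ is part of the input and is written in unary. In $\gamma$-Beneficial-Merge, a coalition $S$ is given. The question is whether one player of weight $w_S$ replacing $S$ has a larger index than the members of $S$ had together.

> **Control-by-Deleting-Players-to-Increase-$\gamma$**
>
> **Given:** A WVG $\mathcal G$ with player set $N$, a player $p\in N$, and an integer $k$ with $1\le k<|N|$.
>
> **Question:** Is there a set $D\subseteq N\setminus\{p\}$ with $1\le|D|\le k$ and $\gamma(\mathcal G_{\setminus D},p)>\gamma(\mathcal G,p)$?

Here $\mathcal G_{\setminus D}$ has player set $N\setminus D$ and the same quota as $\mathcal G$. The goals *nondecrease*, *decrease*, *nonincrease*, and *maintain* use $\ge$, $<$, $\le$, and $=$ in place of $>$. In control by *adding* players, between $1$ and $k$ players from a given list $M$ join the game.

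**Definition 3.** A *counting function* is given by a boolean circuit $C$. It maps $y$ to the number of strings $\omega\in\{0,1\}^r$ with $C(y,\omega)=1$, and we call $r$ its *witness length*. A *succinct function* is a difference of two counting functions with a common witness length $r$. Its absolute value is thus at most $2^r$.

These are the circuit versions of #P and GapP. We use the standard closure properties [8]. Counting functions are closed under sums and include the nonnegative constants. Succinct functions are closed under differences, products, sums over exponentially many arguments, and multiplication or composition with polynomial-time computable integer functions. The resulting circuits can be computed in polynomial time. Deciding whether a succinct function is positive at a given argument is PP-complete. The class $\mathrm{NP}^{\mathrm{PP}}$ contains the polynomial hierarchy [24].

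Computing $\varphi$ and $\beta$ is #P-hard [5, 20], and the integers $|N|!\,\varphi(\mathcal G,i)$ and $2^{|N|-1}\beta(\mathcal G,i)$ are #P functions. After clearing denominators, each comparison in the problems above is a question about the sign of a GapP function. By closure under products, this is also true for $\bar\beta$. Hence merging is in PP and all the other problems are in $\mathrm{NP}^{\mathrm{PP}}$. We will not repeat these upper bounds.

Our reductions start from the following problem, where $\bowtie$ is one of $>,\ge,<,\le,=$.

> **E-Sign$_{\bowtie}$**
>
> **Given:** A succinct function $f:\{1,\dots,2^k-1\}\to\mathbb Z$.
>
> **Question:** Is there an $x$ with $f(x)\bowtie0$?

**Lemma 1.** *E-Sign$_{\bowtie}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard for each of the five relations.*

*Proof.* The $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MajSAT [14] asks whether some assignment $x$ to a given set of variables of a formula has $2s(x)>2^r$. Here $s(x)$ counts the satisfying extensions of $x$ to the other $r$ variables. The succinct function $4s(x)-2^{r+1}-1$ is never zero, and it is positive exactly if $2s(x)>2^r$. This function and its negative handle the four inequalities. For equality we guess the count as well (compare E-ExaSAT in [11]): let $f(x,\ell)=s(x)-\ell$ if $2^r<2\ell\le 2^{r+1}$, and $f(x,\ell)=1$ otherwise. An extra input bit that is ignored gives every argument a nonzero code. ∎

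We put $f(0)=0$ for such instances, and we identify numbers below $2^k$ with subsets of $\{1,\dots,k\}$ through their binary expansions.

## 3 Transforming Succinct Functions to Weighted Voting Games

**Definition 4.** An *environment* $(E;q)$ is a set $E$ of weighted players together with a quota. For a set $A$ of further weighted players, $\mathcal G_A$ is the WVG on $E\cup A$ with quota $q$. If $u:\{0,\dots,W\}\to\mathbb Z$ satisfies $u(0)=0$ and $w_A\le W$, then $u_A$ is the coalitional game $S\mapsto u(w_S)$ on $A$, and
$$\operatorname{avg}(u_A)=2^{-|A|}\sum_{S\subseteq A}u(w_S).$$

We first prescribe how many coalitions of each size fall short of the quota by each amount $z\le W$.

**Lemma 2.** *Let $h_0,\dots,h_d$ be counting functions on $\{1,\dots,W\}$. There is an $n_0$, polynomial in the length of this input and computable in polynomial time, with the following property. For all $n\ge n_0$ and $\rho\ge1$, one can compute in time polynomial in $n$ and $\rho$ an environment $(E;q)$ with $|E|=2\rho n+d$, whose weights and quota exceed $2W$, such that for all $z\in\{1,\dots,W\}$:*

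1. *Each $T\subseteq E$ of weight $q-z$ has size $n+j$ for some $j\in\{0,\dots,d\}$, and exactly $\rho^nh_j(z)$ of these coalitions have size $n+j$.*
2. *If $d=0$ and $D\subseteq E$, then at most a fraction $\rho^{-|D|}$ of the coalitions of weight $q-z$ contain $D$.*

*Proof.* Fix the least $b$ with $2^b>W$. Build a circuit of NAND gates whose inputs are a $b$-bit number $y$, bits $s_1,\dots,s_d$, and a witness. If $y<W$ and $s_1\cdots s_d=1^j0^{d-j}$, it accepts exactly $h_j(W-y)$ witnesses. Otherwise it accepts none.

Introduce a 0/1 variable for each input, and an output variable and an auxiliary variable for each gate. A gate with inputs $x,x'$, output $x''$, and auxiliary variable $x'''$ gets the equation
$$x+x'+2x''+x'''=3.$$
For given $x,x'$, this has exactly one 0/1 solution, and in it $x''=\mathrm{NAND}(x,x')$. Add an equation setting the circuit's output to $1$. Let $n_0$ be the number of variables so far plus the input length. Pad to $n$ variables, setting each new one to $1$ by an equation. The 0/1 solutions correspond bijectively to the accepted inputs.

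For each variable $x$, create $\rho$ *true* players and $\rho$ *false* players. Create $d$ more players $e_1,\dots,e_d$. Consider these conditions on a coalition $T$:

- For each variable, $T$ contains exactly one of its $2\rho$ players.
- The equations above hold when each variable is read as the number of its true players in $T$.
- For each $l$, $T$ contains exactly one player among $e_l$ and the false players of $s_l$.

Write them as equations $\sum_{e\in T}a_{i,e}=r_i$, for $i=1,2,\dots$, with $a_{i,e}\in\{0,1,2\}$ and $r_i\in\{1,3\}$. Let $a_{0,e}=2^l$ if $e$ is a true player for the bit of $y$ with place value $2^l$, and $a_{0,e}=0$ otherwise. With $B=\rho2^{b+1}+2|E|+4$, define
$$w_e=\sum_{i\ge0}a_{i,e}B^i,\qquad q=W+\sum_{i\ge1}r_iB^i.$$
Every player occurs in some equation, so all weights and the quota are at least $B>2W$.

No sum of weights produces a carry in base $B$. Hence $w_T=q-z$ holds exactly if $T$ meets all conditions and encodes $y=W-z$. Each accepted input with $s_1\cdots s_d=1^j0^{d-j}$ gives $\rho^n$ such coalitions, all of size $n+j$. This proves the first claim. If $d=0$, the fraction of these $\rho^n$ coalitions that contain $D$ is $0$ or $\rho^{-|D|}$, which proves the second. ∎

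**Lemma 3.** *If $h_0,\dots,h_d$ are given as tables of binary numbers, then the first claim of Lemma 2, with $\rho=1$ and $|E|=2n+d$, can be achieved with weights and quota bounded by a polynomial in $n$.*

*Proof.* Choose the least $L\ge2$ such that all entries are at most $\binom{L}{\lfloor L/2\rfloor}^2$. The numbers $\binom Li^2$, $0\le i\le L/2$, start at $1$ and grow by factors of at most $L^2$. So the greedy algorithm writes each $h_j(z)$ as a sum of at most $L^3$ of them. Create one *selector* of type $(j,z,i)$ for each summand $\binom Li^2$ of $h_j(z)$, and let $\sigma$ be the number of selectors.

Put $n_0=L+\sigma+W+d+1$. For $n\ge n_0$, let $B=2W+n+d^2+4$ and $q=B^7$. The players are:

- $L$ players of weight $B$ and $L$ players of weight $B^2$;
- one player of weight $B^3+lB^4$ for each $l\in\{1,\dots,d\}$;
- $n-L-1$ players of weight $B^5$;
- the selectors, where type $(j,z,i)$ has weight
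$$q-z-\Big(iB+(L-i)B^2+jB^3+\tbinom{j+1}2B^4+(n-L-1)B^5\Big);$$
- $n-L+1-\sigma$ players of weight $q$.

The first three groups weigh less than $B^6$ in total, and each selector weighs more than $q/2$. So a coalition of weight $q-z$ contains exactly one selector and no player of weight $q$. Reducing modulo $B$ shows that the selector has a type $(j,z,i)$ with this $z$.

Comparing digits, the coalition also contains $i$ players of weight $B$, $L-i$ players of weight $B^2$, the $j$ lightest players of the second group, and the whole third group. There are $\binom Li^2$ such coalitions, each of size $n+j$. Summing over the selectors proves the claim. ∎

We can now prove the universality theorem.

**Theorem 4.** *Let $u:\{0,\dots,W\}\to\mathbb Z$ be succinct with $u(0)=0$, and let $m$ be given in unary. For each of the identities below, one can compute in polynomial time an environment for which there are constants $c,\varepsilon>0$ such that the identity holds for all $A$ with $|A|\le m$ and $w_A\le W$ and all $i\in A$:*

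$$\begin{aligned}
&\text{(a)}\quad \beta(\mathcal G_A,i)=c\,w_i+\varepsilon\,\beta(u_A,i),\\
&\text{(b)}\quad \varphi(\mathcal G_A,i)=c\,w_i+\varepsilon\,\varphi(u_A,i),\\
&\text{(c)}\quad \varphi(\mathcal G_A,i)=c\,w_i+\varepsilon\,u(w_i),\\
&\text{(d)}\quad \bar\beta(\mathcal G_A,i)=\frac{w_i}{c-\varepsilon\operatorname{avg}(u_A)},\ \text{ with a positive denominator.}
\end{aligned}$$

*If $u$ is given as a table, the weights and the quota of the environment can be bounded by a polynomial in the input length.*

*Proof.* We use one construction with parameters $d\ge 0$, $R\ge0$, $n\ge4$, and integers $\lambda_0,\dots,\lambda_d$, all to be chosen below.

The functions $z\mapsto\lambda_j(u(z)-u(z-1))$ are succinct. Write them as $g_j^+-g_j^-$ with a common witness length $r$. Put $K=6\cdot2^r$ and
$$h_j(z)=K+\lambda_j\big(u(z)-u(z-1)\big).$$
Then $h_j=5\cdot2^r+g_j^++(2^r-g_j^-)$ is a counting function, since $2^r-g_j^-$ counts rejected witnesses. Moreover,
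$$5\cdot2^r\le h_j(z)\le7\cdot2^r.\tag{2}$$

Apply Lemma 2 with $\rho=1$, or Lemma 3 if $u$ is a table, and call the resulting $2n+d$ players the *core*. The environment $E$ consists of the core and $R$ *blockers* of weight $q$. No losing coalition contains a blocker.

For $0\le y\le W$, let $F_t(y)$ be the probability that a $t$-random $T\subseteq E$ has $q-y\le w_T<q$. Put $b_j(t)=t^j(1-t)^{d-j}$. By the first claim of Lemma 2,
$$F_t(y)=t^n(1-t)^{n+R}\sum_{j=0}^db_j(t)\sum_{z=1}^yh_j(z)=\kappa(t)\,y+\Lambda(t)\,u(y),\tag{3}$$
where
$$\kappa(t)=K\,t^n(1-t)^{n+R}\sum_jb_j(t),\qquad\Lambda(t)=t^n(1-t)^{n+R}\sum_j\lambda_jb_j(t).$$

Let $S\subseteq A\setminus\{i\}$ and $T\subseteq E$. Player $i$ is pivotal for $S\cup T$ exactly if $w_S<q-w_T\le w_S+w_i$. For a $t$-random $T$, this has probability $F_t(w_S+w_i)-F_t(w_S)$. Averaging over $S$ and using (3), we get for $\gamma\in\{\beta,\varphi\}$:
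$$\gamma(\mathcal G_A,i)=\langle\kappa\rangle_\gamma\,w_i+\sum_{S\subseteq A\setminus\{i\}}\big\langle\Lambda(t)\,t^{|S|}(1-t)^{|A|-1-|S|}\big\rangle_\gamma\big(u(w_S+w_i)-u(w_S)\big).\tag{4}$$
The constant $\langle\kappa\rangle_\gamma$ is positive and does not depend on $A$.

**Identity (a).** Take $d=R=0$ and $\lambda_0=1$. Then (4) is the claim, with $\varepsilon=\Lambda(1/2)$.

**Identities (b) and (c).** Take $d=m$ and $R=(2n+d)^2$. (The blockers are needed only in Section 5.) Put $n'=n+R$ and define the integer matrix
$$H_{jl}=\frac{(n+j+l)!}{n!}\cdot\frac{(n'+2d-j-l)!}{n'!},\qquad0\le j,l\le d.$$
With $\alpha=n!\,n'!/(n+n'+2d+1)!$, we have
$$\int_0^1t^n(1-t)^{n'}b_j(t)\,b_l(t)\,dt=\alpha H_{jl}.$$
The polynomials $b_0,\dots,b_d$ form a basis of the polynomials of degree at most $d$. Thus $\alpha H$ is the Gram matrix of a basis, and $\det H>0$.

Let $\lambda=\operatorname{adj}(H)\,\tau$, where
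$$\tau_l=l!\,(d-l)!=(d+1)!\int_0^1b_l(t)\,dt\ \text{ for (b)},\qquad\tau_l=b_l(0)\ \text{ for (c)}.$$
Then $\int_0^1\Lambda b_l\,dt=\alpha\det(H)\,\tau_l$ for all $l$. By linearity, there is an $\varepsilon>0$ such that every polynomial $g$ of degree at most $d$ satisfies
$$\int_0^1\Lambda g\,dt=\varepsilon\int_0^1g\,dt\ \text{ for (b)},\qquad\int_0^1\Lambda g\,dt=\varepsilon\,g(0)\ \text{ for (c)}.$$
Apply this to $g=t^{|S|}(1-t)^{|A|-1-|S|}$ in (4). For (b), the sum becomes $\varepsilon\,\varphi(u_A,i)$. For (c), only $S=\emptyset$ contributes, and the sum becomes $\varepsilon\,u(w_i)$.

It remains to choose $n$. We need $n\ge n_0$, although $n_0$ depends on $\lambda$ and hence on $n$. The entries of $H$ are at most $(n'+2d)^{2d}$, so each $\lambda_j$ has $O(d^2\log(n+d))$ bits. Therefore $n_0$ is bounded by a fixed polynomial in the input length and $\log n$. Some polynomially bounded $n$ thus satisfies $n\ge n_0$, and we find it by trying $n=4,5,\dots$ in turn.

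**Identity (d).** Take $d=R=1$ and $(\lambda_0,\lambda_1)=(1,-1)$. Then
$$\kappa(t)=Kt^n(1-t)^{n+1},\qquad\Lambda(t)=t^n(1-t)^{n+1}(1-2t).$$
Since $\Lambda(1/2)=0$, equation (4) gives $\beta(\mathcal G_A,i)=\kappa(1/2)\,w_i$.

Let $\Omega_A(t)$ be the probability that a $t$-random coalition wins in $\mathcal G_A$, and let $U_A(t)$ be the expectation of $u(w_S)$ for a $t$-random $S\subseteq A$. By (3),
$$\Omega_A(t)=\Omega_\emptyset(t)+t\,\kappa(t)\,w_A+\Lambda(t)\,U_A(t).$$
The polynomial $t\kappa(t)=K(t(1-t))^{n+1}$ has derivative zero at $1/2$, and $\Lambda'(1/2)=-4^{-n}$. So (1) yields
$$\sum_{j\in E\cup A}\beta(\mathcal G_A,j)=\Omega_\emptyset'(1/2)-4^{-n}\operatorname{avg}(u_A).$$
The left side is positive, also for $A=\emptyset$, because the blocker is pivotal for the empty coalition. Dividing numerator and denominator of $\bar\beta(\mathcal G_A,i)$ by $\kappa(1/2)$ gives (d). ∎

If players have weights $1,2,4,\dots$, a coalition is determined by its weight. Identities (a) and (b) then simulate an arbitrary succinct game together with all its subgames. In particular, we can prescribe how one player's power depends on who else is present.

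**Corollary 5.** *Let $\gamma\in\{\beta,\varphi,\bar\beta\}$, and let $f$ be a succinct function on the subsets of $M=\{1,\dots,k\}$. Give each $i\in M$ weight $2^{i-1}$, and give a further player $p$ weight $2^k$. One can compute in polynomial time an environment in which $\gamma(\mathcal G_{X\cup\{p\}},p)$, for $X\subseteq M$, is a strictly increasing function of $f(X)$.*

*Proof.* Subtracting a constant, we may assume $f(\emptyset)=0$. Let $\hat f(Y)=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}f(Z)$ be the Harsanyi dividends of $f$ [9], so that $f(X)=\sum_{Y\subseteq X}\hat f(Y)$. We apply Theorem 4 with $W=2^{k+1}-1$ and $m=k+1$.

For $\gamma\in\{\beta,\varphi\}$ and $S\subseteq M$, put
$$u(w_S)=0,\qquad u(w_S+w_p)=\sum_{Y\subseteq S}\frac{\hat f(Y)}{\pi_\gamma(|Y|,0)}.$$
As $1/\pi_\gamma(|Y|,0)$ equals $2^{|Y|}$ or $|Y|+1$, the function $u$ is succinct. A $t$-random subset of $X$ contains a given $Y\subseteq X$ with probability $t^{|Y|}$. Hence $\gamma(u_{X\cup\{p\}},p)=\sum_{Y\subseteq X}\hat f(Y)=f(X)$, and we use (a) or (b).

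For $\bar\beta$, put $u(w_S)=u(w_S+w_p)=\sum_{Y\subseteq S}2^{|Y|}\hat f(Y)$. Then $\operatorname{avg}(u_{X\cup\{p\}})=f(X)$, and we use (d). ∎

## 4 $\mathrm{NP}^{\mathrm{PP}}$-Hardness of False-Name Manipulation

**Theorem 6.** *$\gamma$-$m$-Beneficial-Split is $\mathrm{NP}^{\mathrm{PP}}$-complete for $\gamma\in\{\varphi,\bar\beta\}$ and every $m\ge2$, and for $\gamma=\beta$ and every $m\ge3$. Consequently, $\gamma$-Beneficial-Split is $\mathrm{NP}^{\mathrm{PP}}$-complete for all three indices.*

*Proof.* Let $f$ be an instance of E-Sign$_>$ with $|f|\le2^r$. Put $a=2^{k+1}-1$. Define $u_1(y)=f(y)$ for $1\le y<2^k$, and $u_1(y)=0$ for all other $y$. Of two positive integers with sum $a$, exactly one is below $2^k$. In each case below, our instance is $\mathcal G_{\{p\}}$ for an environment from Theorem 4 with $W=w_p$. A split is a set $A$ of at most $m$ players with $w_A=w_p$.

**Case 1: $\gamma\in\{\varphi,\bar\beta\}$.** Let $w_p=a$ and $u=u_1$, so $u(w_p)=0$. For $\varphi$ we use (c): a split $A$ is beneficial exactly if $\sum_{i\in A}u(w_i)>0$. For $\bar\beta$ we use (d): it is beneficial exactly if $\operatorname{avg}(u_A)>0$.

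If $f(x)>0$, the split $(x,a-x)$ gives these quantities the values $f(x)$ and $f(x)/4$, so it is beneficial. If $f$ is nowhere positive, then $u\le0$ and no split is beneficial.

**Case 2: $\gamma=\beta$.** Let $w_p=(m+1)a$. Identities of weight zero have no effect, so we consider splits $A$ into $s\le m$ positive weights. By (a), the gain from $A$ is $\varepsilon\,\Gamma_u(A)$, where
$$\Gamma_u(A)=\sum_{i\in A}\beta(u_A,i)-u(w_p)=2^{1-s}\sum_{S\subseteq A}(2|S|-s)\,u(w_S)-u(w_p).$$
This expression is linear in $u$, and it vanishes for $s\le2$.

Call a split *canonical* if its weights are $(x,a-x,ma)$ with $1\le x<2^k$. Let $u_0(y)=1$ for $y\in\{a,w_p\}$, and $u_0(y)=0$ otherwise. We claim that for $s\ge3$,
$$\Gamma_{u_0}(A)=0\ \text{ if $A$ is canonical},\qquad\Gamma_{u_0}(A)\le-2^{1-m}\ \text{ otherwise}.\tag{5}$$

To see this, let $\mathcal F=\{S\subseteq A: w_S=a\}$. Then
$$2^{s-1}\,\Gamma_{u_0}(A)=\sum_{S\in\mathcal F}(2|S|-s)-(2^{s-1}-s).\tag{6}$$
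This is an integer, so it suffices to determine its sign. A heaviest identity has weight at least $w_p/m>a$ and lies in no member of $\mathcal F$. As all weights are positive, $\mathcal F$ is an antichain on the other $s-1$ identities.

Let $s=3$. If the two lighter weights sum to $a$, then $A$ is canonical, $\mathcal F$ consists of this pair, and (6) is zero. Otherwise $\mathcal F$ contains only singletons, and (6) is negative.

Let $s\ge4$. The LYM inequality [15] states that $\sum_{S\in\mathcal F}\binom{s-1}{|S|}^{-1}\le1$ for an antichain on $s-1$ elements. Hence the sum in (6) is at most the maximum of $(2j-s)\binom{s-1}j$ over $s/2<j\le s-1$. For $j=s-1$, this term is $s-2<2^{s-1}-s$. For $j\le s-2$, unimodality of the binomial coefficients gives
$$(2j-s)\binom{s-1}j\le\sum_{l=s+1-j}^{j}\binom{s-1}l<\sum_{l=2}^{s-1}\binom{s-1}l=2^{s-1}-s.$$
So (6) is negative, which proves (5).

Now choose $u=m2^{m+r+1}u_0-u_1$. For every split, $|\Gamma_{u_1}(A)|\le2m2^r$. By (5), a noncanonical split with $s\ge3$ therefore has $\Gamma_u(A)\le-4m2^r+2m2^r<0$.

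In a canonical split, the only coalition with weight in $\{1,\dots,2^k-1\}$ is the singleton of weight $x$. Its coefficient in $\Gamma$ is $-1/4$, so $\Gamma_u(A)=f(x)/4$. Thus a beneficial split exists exactly if $f(x)>0$ for some $x$. ∎

The bounds on $m$ are optimal, since a split into two identities never changes the total probabilistic Penrose–Banzhaf power [21]. The preprint version of [21] states a PP upper bound for fixed $m$. Its argument enumerates $O(w_p^m)$ splits, and so applies when $w_p$ is polynomially bounded. By Theorem 6, that bound does not extend to binary weights unless $\mathrm{PP}=\mathrm{NP}^{\mathrm{PP}}$.

**Theorem 7.** *$\bar\beta$-Beneficial-Merge is PP-complete, even for two players of weight one.*

*Proof.* Given a value $g$ of a succinct function, apply (d) with $W=m=2$, $u(1)=-g$, and $u(2)=0$. Two players of weight one have total index $2/(c+\varepsilon g/2)$, and the merged player has index $2/c$. So merging is beneficial exactly if $g>0$. ∎

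## 5 The Complexity of Control by Deleting Players

We begin with the two easier problems. They rest on the classical recursion for the Shapley value (see, e.g., Maschler and Owen [16]). NP-hardness of the first problem is due to Rey and Rothe [22], and we include a short argument.

**Theorem 8.** *Control-by-Deleting-Players-to-Increase-$\varphi$ is NP-complete, and Control-by-Deleting-Players-to-Nondecrease-$\varphi$ is coNP-complete.*

*Proof.* Let $n=|N|\ge2$ and $\chi=v(N)-v(N\setminus\{p\})$. A coalition $S\subsetneq N\setminus\{p\}$ of size $s$ survives $n-1-s$ deletions of a single player other than $p$, and
$$(n-1-s)\,\pi_\varphi(s,n-2-s)=n\,\pi_\varphi(s,n-1-s).$$
Since also $n\,\pi_\varphi(n-1,0)=1$, we obtain the recursion
$$\sum_{i\ne p}\varphi(\mathcal G_{\setminus\{i\}},p)=n\,\varphi(\mathcal G,p)-\chi.$$

**Case 1: $\chi=0$.** Some single deletion gives $p$ an index of at least $\frac n{n-1}\varphi(\mathcal G,p)$. Nondecreasing is therefore always possible. Increasing is possible if $p$ is not null, and impossible otherwise, since a null player stays null.

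**Case 2: $\chi=1$.** Every coalition without $p$ loses. Deleting $D$ has the same effect on $p$ as setting the weights in $D$ to zero, so
$$\varphi(\mathcal G_{\setminus D},p)=\sum_{S\subseteq N\setminus\{p\}}\pi_\varphi(|S|,n-1-|S|)\;v\big((S\setminus D)\cup\{p\}\big)\le\varphi(\mathcal G,p).$$
Equality holds if all members of $D$ are null. If some $i\in D$ is pivotal for a coalition, then that coalition contains $p$, and the inequality is strict. So increasing is impossible, and nondecreasing is possible exactly if some player other than $p$ is null.

The value $\chi$ is computable in polynomial time, and being null is a coNP property. This gives both upper bounds.

For hardness, take a SubsetSum instance with positive integers $a_1,\dots,a_l$ and a target $b$ with $0<b<\sum_i a_i$. In the game $(1,2a_1,\dots,2a_l;\,2b+1)$, the player of weight one has $\chi=0$, and it is not null exactly if the instance is solvable. This proves NP-hardness of increasing.

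Now add a new distinguished player $p$ of weight $2\sum_i a_i+2$, and raise the quota by the same amount. Then $\chi=1$. If the instance is unsolvable, the player of weight one is null. If it is solvable, this player is not null, and hence no heavier player is null. This proves coNP-hardness of nondecreasing. ∎

For the other problems we use Corollary 5. The difficulty is that players of the environment can be deleted too, so we make every such deletion move the power of $p$ in the wrong direction.

**Theorem 9.** *Control by deleting players is $\mathrm{NP}^{\mathrm{PP}}$-complete for $\varphi$ with the goals decrease, nonincrease, and maintain, and for $\beta$ with all five goals.*

*Proof.* Let $f$ be an instance of E-Sign$_{\bowtie}$, where $\bowtie$ is the relation of the goal. Apply Corollary 5 to the function $X\mapsto f(M\setminus X)$. Let $\mathcal G=\mathcal G_{M\cup\{p\}}$, and allow $k=|M|$ deletions. Since $f(\emptyset)=0$, deleting a nonempty $Y\subseteq M$ changes the index of $p$ by an amount with the sign of $f(Y)$. We adjust the environment so that this remains true and no deletion involving a player of the environment achieves the goal.

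**Case 1: $\varphi$, with the goals decrease, nonincrease, and maintain.** The environment from (b) has $P=2n+d$ core players and $R=P^2$ blockers, where $P\ge k+9$. Turn the blockers into *guards* by lowering their weight to $q-w_p$.

Suppose $p$ is pivotal for a coalition containing a guard. The other members then weigh less than $w_p$ in total. Core players and guards are heavier than $w_p$, whereas $w_M<w_p$. So these coalitions are exactly those consisting of one guard and any subset of the remaining players of $M$. If $x$ guards and $y$ core players remain, they contribute
$$g(x,y)=x\,\pi_\varphi(1,x+y-1)=\frac{x}{(x+y)(x+y+1)}$$
to the index of $p$, whichever players of $M$ remain. The coalitions without guards contribute what they did before. Hence deletions within $M$ have the same effect as before.

If $p$ is pivotal for a coalition without guards, that coalition contains at least $n\ge4$ core players by Lemma 2. In a random order, four given core players precede $p$ and all guards follow $p$ with probability $\pi_\varphi(4,R)\le24/R^5$. By the union bound,
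$$\varphi(\mathcal G,p)\le g(R,P)+\binom P4\frac{24}{R^5}\le g(R,P)+\frac1{R^3}.\tag{7}$$

Deleting one guard or one core player increases $g(x,y)$ by
$$\frac{x-y-1}{(x+y-1)(x+y)(x+y+1)}\quad\text{or}\quad\frac{2x}{(x+y-1)(x+y)(x+y+1)},$$
respectively. Before each of the at most $k$ deletions, $x-y-1\ge R-k-P\ge R/2$ and $x+y\le2R$. So each such deletion increases $g$ by at least $1/(16R^2)$, which exceeds $1/R^3$. By (7), any deletion involving the environment strictly increases the index of $p$.

For $\beta$, two observations are needed. First, identity (a) holds in every environment in which the number of coalitions of weight $q-z$ is proportional to $h_0(z)$ for $1\le z\le W$, because coalition sizes play no role at $t=1/2$. Second, in such an environment, the index of $p$ is a fixed multiple of an average of sums of $w_p$ values of $h_0$. By (2), therefore,
$$\tfrac57\,\beta(\mathcal G,p)\le\beta(\mathcal G_{\setminus Y},p)\le\tfrac75\,\beta(\mathcal G,p)\qquad\text{for all }Y\subseteq M,\tag{8}$$
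and $\beta(\mathcal G,p)>0$. Consider the deletion of $Y\cup D$, where $Y\subseteq M$, $D\subseteq E$, and $1\le|D|\le k$. Removing $D$ multiplies the coefficient of each surviving coalition by $2^{|D|}$.

**Case 2: $\beta$, with the goals increase and nondecrease.** Apply Lemma 2 with $d=0$ and $\rho=3$ to the function $z\mapsto h_0(W+1-z)$, obtaining $(E;q')$. Use the quota $q=w_E-q'+W+1$.

A coalition $T\subseteq E$ has weight $q-z$ exactly if $E\setminus T$ has weight $q'-(W+1-z)$. So there are $3^nh_0(z)$ such coalitions, and in particular $q>0$. By the second claim of Lemma 2, at most a fraction $3^{-|D|}$ of them avoid $D$. With (8),
$$\beta(\mathcal G_{\setminus(Y\cup D)},p)\le\big(\tfrac23\big)^{|D|}\beta(\mathcal G_{\setminus Y},p)\le\tfrac{14}{15}\,\beta(\mathcal G,p).$$
Thus the index strictly decreases.

**Case 3: $\beta$, with the goals decrease, nonincrease, and maintain.** These are the problems settled in [12], and our construction gives a short proof. Apply Lemma 2 to $h_0$ with $d=0$ and $\rho=4k$. Each player of $E$ lies in at most a fraction $1/(4k)$ of the coalitions of weight $q-z$, so at least three quarters of them avoid $D$. With (8),
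$$\beta(\mathcal G_{\setminus(Y\cup D)},p)\ge\tfrac32\,\beta(\mathcal G_{\setminus Y},p)\ge\tfrac{15}{14}\,\beta(\mathcal G,p).$$
Thus the index strictly increases.

In every case, the goal can be achieved exactly if $f(Y)\bowtie0$ for some nonempty $Y\subseteq M$. ∎

## 6 Control by Adding Players with Large and with Small Weights

The first part of the next theorem recovers the results of [11] and extends them to $\bar\beta$. The second part shows that control remains intractable when the indices themselves are easy to compute.

**Theorem 10.** *For $\gamma\in\{\beta,\varphi,\bar\beta\}$ and each of the five goals, control by adding players is $\mathrm{NP}^{\mathrm{PP}}$-complete. If the weights and the quota are given in unary, it is NP-complete.*

*Proof.* For binary weights, apply Corollary 5 to an instance $f$ of E-Sign$_{\bowtie}$. Start from $\mathcal G_{\{p\}}$ and allow any nonempty $X\subseteq M$ to be added. The change in the index of $p$ has the sign of $f(X)$, which proves hardness.

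For unary weights, the indices can be computed in polynomial time by dynamic programming [17], so the problems are in NP. We reduce from Clique. Let a graph on $M=\{1,\dots,k\}$ and an integer $\ell$ with $1\le\ell\le k$ be given. Put
$$w_i=7k^3+2ki^2+i\quad(i\in M),\qquad w_p=w_M+1,\qquad W=2w_M+1.$$
Singletons of $M$ have weight in $(7k^3,10k^3]$, pairs have weight in $(14k^3,20k^3]$, and larger sets weigh more than $21k^3$. The weight of a pair $\{i,j\}$ determines $i+j$ and $i^2+j^2$, and hence the pair. So each subset of $M$ with at most two elements is the only subset of $M$ with its weight.

Let $(a,b)=(1,\ell)$ for $\varphi$, and $(a,b)=(\ell,2^\ell-1)$ for $\beta$ and $\bar\beta$. Define $\mu$ on $\{0,\dots,w_M\}$ by
$$\mu(0)=-a,\qquad\mu(w_i)=-b,\qquad\mu(w_i+w_j)=-a\,(k+1)!\ \text{ for each nonedge }\{i,j\},$$
and $\mu=0$ elsewhere. For $0\le y\le w_M$, put $u(y)=0$ and $u(w_p+y)=\mu(y)$ if $\gamma\ne\bar\beta$, and put $u(y)=u(w_p+y)=\mu(y)+a$ if $\gamma=\bar\beta$. This is a table of polynomial size. So Theorem 4(a), (b), or (d), with $m=k+1$, gives an environment with polynomially bounded weights.

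Add a set $X\subseteq M$ of size $s\ge1$ to $\mathcal G_{\{p\}}$. The change in the index of $p$ has the sign of
$$a+\sum_{S\subseteq X}\pi(|S|,s-|S|)\,\mu(w_S),$$
where $\pi=\pi_\varphi$ for $\varphi$ and $\pi=\pi_\beta$ otherwise. All coefficients $\pi(\cdot,\cdot)$ here are at least $1/(k+1)!$, so this number is negative if $X$ contains a nonedge. If $X$ is a clique, it equals
$$\frac{s-\ell}{s+1}\ \text{ for }\varphi,\qquad 2^{-s}\big(\ell(2^s-1)-s(2^\ell-1)\big)\ \text{ otherwise}.$$
Both expressions have the sign of $s-\ell$, because $(2^s-1)/s$ is strictly increasing.

With the limit $k$ on added players, nondecreasing and maintaining are thus possible exactly if there is a clique of size $\ell$. Increasing is possible exactly if there is a clique of size $\ell+1$. Replacing $u$ by $-u$ handles the other two goals. ∎

## 7 Conclusions

Up to a term proportional to weight and a positive scaling factor, the Shapley–Shubik and probabilistic Penrose–Banzhaf indices in WVGs can reproduce the values of any succinct game, in all its subgames at once. This theorem and its variants determine the complexity of false-name manipulation with integer weights for all three indices. Together with the recursion for the Shapley value, they also complete the classification of control by deleting players for $\varphi$ and $\beta$ with a fixed quota.

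Like the earlier $\mathrm{NP}^{\mathrm{PP}}$-hardness results, ours concern exact comparisons, and the changes in power in our reductions can be exponentially small. We have not treated deletion for the normalized index, deletion when the quota changes with the total weight [10], or graph-restricted games. Another natural question is the complexity of splitting when the weights are unary and the number of identities is part of the input.
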